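# REVERSALS IN WASSERSTEIN MOTIFS: TIGHT WORST-CASE BOUNDS FOR OPTIMAL NON-DETERMINISTIC ALIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Wasserstein Motifs objective relaxes one-to-one alignment of food webs to many-to-many alignment, with a self-alignment parameter $\epsilon$ that controls how much mass is aligned. Experiments suggest that this mass grows smoothly with $\epsilon$ and that the relaxation makes alignment easier. We show that both impressions fail in the worst case for globally optimal alignments, and we determine by how much.

For every rational trade-off $\alpha\in(0,1)$, we construct two unweighted networks on $n$ equally weighted species whose optimal mass rises and falls $2^{\Omega(n^2)}$ times as $\epsilon$ increases. The costs are Pearson dissimilarities of 30-dimensional feature vectors, which we choose freely. At the default $\alpha=1/2$, the mass swings between values arbitrarily close to $1$ and to $(3-\sqrt3)/2$. The order of the exponent and the depth of the fall are both optimal.

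With general costs, and under the Exponential Time Hypothesis, the same construction shows that the exact optimum takes time $2^{\Theta(n^2)}$, up to factors polynomial in the input length. Even inverse-polynomial accuracy cannot be reached in time $2^{o(n^2/\log^2 n)}$. One-to-one alignment can be solved in time $2^{O(n\log n)}$, so under this hypothesis the relaxation is strictly harder than the problem it relaxes.

## 1 INTRODUCTION

Ecologists compare food webs by aligning species that occupy similar positions. Mora et al. (2018) search for one-to-one, or *deterministic*, alignments by simulated annealing. The Wasserstein Motifs paper (Anonymous, n.d.), cited below as WM, allows species to split their mass. The resulting *non-deterministic* problem is a quadratic program over partial couplings, for which WM proposes a fast method aimed at stationary points.

A user of this model must choose the self-alignment parameter $\epsilon$. On three pairs of real webs, WM (Appendix A.7) fits the transported mass by an increasing curve $a(1-e^{-b\epsilon})$, and suggests using that curve to select $\epsilon$. Related models support this picture. In partial optimal transport (Caffarelli & McCann, 2010) and the Partial Gromov–Wasserstein problem (Bai et al., 2024), the penalty depends only on the transported mass, so the optimal mass is monotone. The penalty in WM also rewards preserved links. We ask how much regularity survives this change, and whether the efficiency of WM can be extended from stationary points to optimal alignments.

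Exponentially long solution paths are known for minimum-cost flows (Zadeh, 1973), linear programs (Murty, 1980), support vector machines (Gärtner et al., 2012), and the Lasso (Mairal & Yu, 2012). Those constructions choose capacities, constraints, or a Gram matrix freely. Here the marginals are uniform, the networks are unweighted, and one cost matrix supplies both the linear and the quadratic coefficients. Moreover, the feasible polytope has only $2^{O(n\log n)}$ vertices, too few to account for the paths we construct.

On the computational side, NP-hardness was recently proved for the optimal transport relaxation of graph edit distance (Breitung, Gervens & Grohe, 2026) and for Gromov–Wasserstein distances (Breitung, Gervens & Pörzgen, 2026). Soh (2026) gives a size-preserving reduction from quadratic assignment to quadratic optimization over doubly stochastic matrices. For subgraph isomorphism, the Exponential Time Hypothesis (ETH) excludes time $2^{o(n\log n)}$ (Cygan et al., 2017). A size-preserving reduction from a search over permutations cannot give a bound above $2^{O(n\log n)}$. To our knowledge, no larger bound was known for a relaxed network alignment objective.

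*We make three contributions.*

1. *Number of reversals:* For rational $\alpha\in(0,1)$, the optimal mass can reverse $2^{\Theta(n^2)}$ times, and no more. Deterministic alignments allow only $O(n^3)$ reversals.
2. *Depth of reversals:* We find the exact level to which the mass can fall from $1$. All the reversals in our example approach this level.
3. *Cost of relaxing:* Under ETH and for general costs, we prove a tight $2^{\Theta(n^2)}$ time bound for the exact optimum. We lose only a factor $\log^2 n$ in the exponent at additive accuracy $n^{-9}$.

**Notations:** We write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$, and $\mathbf 1$ for an all-ones matrix. The Hadamard product is $\odot$. For a nonnegative vector or matrix $x$, its *mass* $|x|$ is the sum of its entries, and $\|\cdot\|_\infty$ is the largest absolute entry. All networks are simple undirected graphs, identified with their adjacency matrices. *Optimal* always means globally optimal.

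## 2 THE SELF-ALIGNMENT PATH

Let $A_1,A_2$ be networks on $m$ and $n$ species, with probability measures $\mu,\nu$. Let $C\in\mathbb R_+^{m\times n}$ be a cost matrix, and put $C_\epsilon=C-\epsilon\mathbf 1$. The problem introduced in WM is

$$\min_{T\ge0,\ T1_n\le\mu,\ T^\top1_m\le\nu}\ g_\epsilon(T)\triangleq(1-\alpha)\langle T,C_\epsilon\rangle+\alpha\langle T,A_1(T\odot C_\epsilon)A_2\rangle. \tag{1}$$

WM permits any nonnegative feature discrepancy as the cost. Its ecological instance is $C_{ij}=1-\rho(\phi_1(i),\phi_2(j))$, where $\rho$ is Pearson correlation and the features count 30 motif roles. When $m=n$ and the measures are uniform, we call $T$ *deterministic* if $nT$ is a partial permutation matrix.

We first bound how far the mass can fall.

**Proposition 1.** *Let $\epsilon<\epsilon'$, and let $M,M'$ be the masses of optimal alignments at $\epsilon,\epsilon'$. Then*

$$(1-\alpha)(M-M')\le\alpha\Big(M'^2-\tfrac12(M+2M'-2)_+^2\Big).$$

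For $\alpha\in(0,1)$, let $M_\alpha\in(0,1)$ be the solution of

$$(1-\alpha)(1-M_\alpha)=\alpha\Big(M_\alpha^2-\tfrac12(2M_\alpha-1)_+^2\Big). \tag{2}$$

It is unique, because the left side decreases and the right side increases on $[0,1]$. Once an optimal alignment has mass $1$, no optimal alignment at a larger $\epsilon$ has mass below $M_\alpha$. At the default trade-off, $M_{1/2}=(3-\sqrt3)/2\approx0.634$.

**Definition 2.1** (Reversals). *An instance has $L$ reversals if there are a level $\theta$ and parameters $\epsilon_1<\dots<\epsilon_{2L}$ such that every optimal alignment at $\epsilon_k$ has mass above $\theta$ for odd $k$, and below $\theta$ for even $k$.*

Enumerating faces, a classical method in quadratic programming (Murty, 1988), gives the following upper bounds.

**Proposition 2.** *Problem (1) has at most $10mn\cdot4^{mn+m+n}$ reversals. On rational input of length $b$, it can be solved exactly in time $2^{mn+m+n}b^{O(1)}$. Its restriction to deterministic alignments has $O(n^3)$ reversals and can be solved in time $(n+1)^n b^{O(1)}$.*

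Our main result shows that a single instance can match both the depth in Proposition 1 and the order of the exponent in Proposition 2.

**Theorem 1.** *Fix a rational $\alpha\in(0,1)$ and $\delta\in(0,1)$. There is $c>0$ such that, for all large $n$, there exist*

- *two connected networks on $n$ species, with uniform measures,*
- *features $\phi_1(i),\phi_2(j)\in\mathbb N^{30}$, with costs $C_{ij}=1-\rho(\phi_1(i),\phi_2(j))$, and*
- *parameters $1-\delta<\epsilon_1<\dots<\epsilon_{2L}<1$, with $L\ge2^{cn^2}$,*

*for which every optimal alignment at $\epsilon_k$ has mass above $1-\delta$ if $k$ is odd, and below $M_\alpha+\delta$ if $k$ is even.*

**Remark 2.1.** *The features have the dimension and the discrepancy used in WM, but they are not the motif counts of the two networks. Their entries may be very large, and the $\epsilon_k$ lie very close together.*

### 2.1 COMPUTATION OF OPTIMAL ALIGNMENTS

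**Assumption 1** (ETH; Impagliazzo et al., 2001). *There is $c>0$ such that no algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$.*

**Theorem 2.** *Let Assumption 1 hold, and fix a rational $\alpha\in(0,1)$. Consider (1) with $m=n$, uniform measures, $\epsilon=1$, and rational costs in $[0,2]$. Let $b$ be the input length.*

1. *The optimal value cannot be computed in time $2^{o(n^2)}b^{O(1)}$. This holds even if $A_1$ is complete and $A_2$ is complete minus a matching.*
2. *For general networks, it cannot be approximated within additive error $n^{-9}$ in time $2^{o(n^2/\log^2n)}$. This holds even if each cost has $O(\log n)$ bits.*

Thus, under ETH, approximating the relaxation to accuracy $n^{-9}$ takes longer in the worst case than listing every deterministic alignment.

## 3 STORING QUADRATICALLY MANY BITS IN AN ALIGNMENT

Both theorems use one pair of networks, which we call the *core*. It lets us treat $\Theta(n^2)$ small entries of an alignment as free variables.

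Take $m=n$ and uniform measures. Put $X=nT$, so that $X$ is doubly substochastic, and put $\lambda=n(1-\alpha)/\alpha>0$. For a real *reward matrix* $R$, define

$$F_R(X)=\sum_e R_eX_e\big(\lambda+(A_1XA_2)_e\big).$$

This is linear in $R$. If $Z\ge\|R\|_\infty$ is positive, $C=\mathbf 1-R/Z$, and $\epsilon=1+\tau/Z$, then $C$ has entries in $[0,2]$ and

$$g_\epsilon(T)=-\frac{\alpha}{n^2Z}\,F_{R+\tau\mathbf 1}(X). \tag{3}$$

We may therefore choose rewards of either sign and maximize $F$. Rewards that we do not specify are zero.

**The core.** Let $\Gamma_1,\Gamma_2$ be graphs on nonempty sets $I,J$, and let $E\subseteq I\times J$. Let $\bar I,\bar J$ be copies of $I,J$. The species of the two networks are

$$\{0,h\}\cup I\cup\bar J\quad\text{(rows)},\qquad \{0,h\}\cup J\cup\bar I\quad\text{(columns)}.$$

Each network has $n_0=|I|+|J|+2$ species. In each network, link all pairs of distinct species except the edges of $\Gamma_1$ or $\Gamma_2$, respectively.

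Let $x\in\mathbb R_+^E$ have mass at most $1$, row sums $a_i$, and column sums $b_j$. Define $X(x)$ by

$$\begin{gathered}X_e=x_e\ \ (e\in E),\qquad X_{00}=1,\qquad X_{hh}=1-|x|,\\ X_{i\bar i}=1-a_i,\qquad X_{h\bar i}=a_i,\qquad X_{\bar jj}=1-b_j,\qquad X_{\bar jh}=b_j,\end{gathered}\tag{4}$$

with zeros elsewhere. The positions listed in (4) are *allowed*, and the others are *forbidden*. The matrices $X(x)$ are exactly the doubly stochastic matrices supported on allowed positions.

Write $\deg$ for degrees in $\Gamma_1,\Gamma_2$. For $e=(i,j)$ and $f=(i',j')$ in $E$, set

$$\Lambda=\lambda+n_0-2,\qquad\Lambda_e=\Lambda-\deg i-\deg j\ge2,\qquad G_{ef}=(\mathrm{Id}+\Gamma_1)_{ii'}(\mathrm{Id}+\Gamma_2)_{jj'}.$$

**Lemma 1.** *For any $\lambda>0$, the following formulas hold in the core, up to additive constants.*

| Reward $R$ | $F_R(X(x))$ |
|---|---|
| (a) $1$ at $e\in E$ | $x_e(\Lambda_e+(Gx)_e)$ |
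| (b) $-1$ at $(h,h)$ | $(\Lambda+2)\lvert x\rvert-\lvert x\rvert^2$ |
| (c) $1$ at $(\bar j,h)$ and $-1$ at $(\bar j,j)$ | $(2\Lambda+2-\deg j)\,b_j$ |
| (d) $1$ at $(h,\bar i)$ and $-1$ at $(i,\bar i)$ | $(2\Lambda+2-\deg i)\,a_i$ |
| (e) $\mathbf 1$ | $-6\lvert x\rvert+q(x)$, where $0\le q(x)\le6\lvert x\rvert^2$ |

By (c) and (d), we can add any linear function of the row and column sums of $x$.

**Cells.** Suppose that $\Gamma_1$ has no edges and $\Gamma_2$ is a matching. Give one end of each matching edge the weight $\kappa_j=4$, and give all other columns in $J$ the weight $\kappa_j=1$. A *cell* consists of the two positions in which a row of $I$ meets a matching edge.

**Lemma 2.** *In this setting, let $\ell\in\mathbb R_+^E$ and $\eta>0$. Put the reward $-\kappa_j+\eta\ell_e/\Lambda_e$ at each $e=(i,j)\in E$, and put $-1$ at $(h,h)$. After adding suitable multiples of the rewards (c),*

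$$\eta^{-2}F_R(X(\eta z))=\mathrm{const}+\langle\ell,z\rangle-\sum_{e=(i,j)\in E}\kappa_jz_e(Gz)_e-|z|^2+\mathrm{err}(z),$$

*where $0\le\mathrm{err}(z)\le\eta\|\ell\|_\infty|z|^2$.*

Let $u,v$ be the coordinates of $z$ in a cell, in the columns of weights $1$ and $4$. For $w>0$, choose $\ell=(4w,8w)$ on this cell. Up to a constant, the linear term and the sum in Lemma 2 then contribute the negative of

$$\Phi_w(u,v)\triangleq(u+4v)(u+v)-4wu-8wv+4w^2=(u+2v-2w)^2+uv. \tag{5}$$

On $\mathbb R_+^2$ this function is nonnegative and vanishes exactly at $(2w,0)$ and $(0,w)$. Each cell thus stores one bit, as a mass of either $2w$ or $w$. The term $-|z|^2$ couples the bits through their sum. Encoding Subset Sum in a quadratic program is an idea of Sahni (1974). The point of the core is that $\Theta(n^2)$ items fit into the restricted objective (1).

It remains to confine the optimum to the matrices (4).

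**Lemma 3.** *Take $n=n_0$. Let $R$ be supported on allowed positions, with $R_{00}=0$ and $\|R\|_\infty\le Z_0$, where $Z_0\ge1$. Put $W=5nZ_0(\lambda+2n)$. Form $\tilde R$ by placing $W$ at $(0,0)$ and $-W/(1-\alpha)$ at all forbidden positions. Then*

$$\max_XF_{\tilde R}(X)=W(\lambda+n-1)+\max_xF_R(X(x)).$$

For Theorem 1, we give the cells distinct powers of two as their values $w$. By Lemma 1(e), changing $\epsilon$ moves the target sum, so the optimum counts in binary. We then connect the last binary digit to a switch between two large matchings. One has full mass and preserves few links, while the other has less mass and preserves many. We choose the links so that the self-alignment penalty gives the two matchings exactly the same value. The last digit then decides between them.

## 4 CONCLUSIONS AND FUTURE WORK

For optimal alignments, the dependence on the self-alignment parameter can be as irregular as face counting permits, up to the constant in the exponent. Under ETH, face enumeration is also an optimal exact algorithm in the same sense.

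These are worst-case statements about global optima. They do not contradict the experiments in WM, which apply a local method to real webs. Our constructions use chosen costs, with entries on both sides of $\epsilon$. It remains open whether similar bounds hold when the features must be the networks' own motif counts, and whether the factor $\log^2n$ in Theorem 2 can be removed.

## REFERENCES

Anonymous. Wasserstein Motifs: Non-deterministic alignment of ecological networks. Manuscript, n.d.

Y. Bai, R. Diaz Martin, A. Kothapalli, H. Du, X. Liu, and S. Kolouri. Partial Gromov-Wasserstein metric. arXiv:2402.03664, 2024.

V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

J. Breitung, T. Gervens, and M. Grohe. Graph similarity meets optimal transport. arXiv:2611.05048, 2026.

J. Breitung, T. Gervens, and J. Pörzgen. Graph distortion distances, Gromov-Hausdorff and the hardness of Gromov-Wasserstein. arXiv:2610.16926, 2026.

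L. Caffarelli and R. McCann. Free boundaries in optimal transport and Monge-Ampère obstacle problems. *Annals of Mathematics*, 171, 2010.

T. Cormen, C. Leiserson, R. Rivest, and C. Stein. *Introduction to Algorithms*, 3rd ed. MIT Press, 2009.

R. Curticapean, S. Döring, D. Neuen, and J. Wang. Can you link up with treewidth? *STACS*, 2025.

M. Cygan, F. Fomin, A. Golovnev, A. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight lower bounds on graph embedding problems. *Journal of the ACM*, 64, 2017.

B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3, 2012.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

F. T. Leighton. *Introduction to Parallel Algorithms and Architectures*. Morgan Kaufmann, 1992.

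J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

B. B. Mora, D. Gravel, L. Gilarranz, T. Poisot, and D. Stouffer. Identifying a common backbone of interactions underlying food webs from different ecosystems. *Nature Communications*, 9, 2018.

T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17, 1965.

K. G. Murty. Computational complexity of parametric linear programming. *Mathematical Programming*, 19, 1980.

K. G. Murty. *Linear Complementarity, Linear and Nonlinear Programming*. Heldermann, 1988.

S. Sahni. Computationally related problems. *SIAM Journal on Computing*, 3, 1974.

Y. S. Soh. A note on the NP-hardness on quadratic optimization over doubly stochastic matrices and the Gromov-Wasserstein problem. arXiv:2611.00479, 2026.

C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8, 1984.

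N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5, 1973.

# A TABLE OF COMPARISON

Table 1: Worst-case bounds for $m=n$, uniform measures, general costs, and fixed rational $\alpha$. Times omit factors polynomial in the input length.

| Problem | Reversals | Time for the exact optimum |
|---|---|---|
| $\alpha=0$ | none | polynomial |
| Deterministic | $O(n^3)$ | $2^{O(n\log n)}$ |
| Non-deterministic, $0<\alpha<1$ | $2^{\Theta(n^2)}$ | $2^{\Theta(n^2)}$ under ETH |

# B PROOF OF CLAIMS

## B.1 PROOFS OF LEMMAS 1–3

*Proof of Lemma 1.* Extend $\Gamma_1,\Gamma_2$ by isolated vertices to all core species. Then $A_k=\mathbf 1-(\mathrm{Id}+\Gamma_k)$ for $k=1,2$. Since $X=X(x)$ is doubly stochastic, every row $i$ and column $j$ satisfy

$$\lambda+(A_1XA_2)_{ij}=\Lambda-\deg i-\deg j+\big((\mathrm{Id}+\Gamma_1)X(\mathrm{Id}+\Gamma_2)\big)_{ij}.$$

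The last term is $(Gx)_e$ at a position $e\in E$. At every other allowed position it is $X_{ij}$. This gives (a).

For (b), expand $-(1-|x|)(\Lambda+1-|x|)$. For (c), expand

$$b_j(\Lambda+b_j)-(1-b_j)(\Lambda-\deg j+1-b_j),$$

in which the squares cancel. Part (d) is symmetric.

For (e), the sum $\sum_{ij}X_{ij}(\Lambda-\deg i-\deg j)$ is constant. What remains is

$$x^\top Gx+1+(1-|x|)^2+\sum_i\big(a_i^2+(1-a_i)^2\big)+\sum_j\big(b_j^2+(1-b_j)^2\big).$$

Its linear part is $-6|x|$. Its quadratic part is $x^\top Gx+|x|^2+2\sum a_i^2+2\sum b_j^2$, which lies in $[0,6|x|^2]$. $\square$

*Proof of Lemma 2.* By Lemma 1(a) and (b), the stated rewards give, up to a constant,

$$\sum_j\big(\Lambda+2-\kappa_j(\Lambda-\deg j)\big)b_j+\eta\langle\ell,x\rangle-\sum_e\kappa_jx_e(Gx)_e-|x|^2+\eta\sum_e\frac{\ell_e}{\Lambda_e}x_e(Gx)_e.$$

Cancel the first sum using (c), and substitute $x=\eta z$. The bound on the last sum follows from $\Lambda_e\ge1$ and $0\le(Gz)_e\le|z|$. $\square$

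*Proof of Lemma 3.* For any reward matrix,

$$\partial_eF_R(X)=R_e\big(\lambda+(A_1XA_2)_e\big)+\big(A_1(R\odot X)A_2\big)_e. \tag{6}$$

For $\tilde R$ and a forbidden $e$, this is at most $-W\lambda/(1-\alpha)+nW=-W\lambda<0$. Decreasing an entry preserves feasibility, so any maximizer $X$ is supported on allowed positions.

Write $X$ as a convex combination of partial permutation matrices, and let $\theta$ be the total weight of those that are not full permutations. Then $\theta\le n-|X|$. Moreover, some matrix $X'$ of the form (4) is within entrywise $\ell_1$-distance $2n\theta$ of $X$. By (6),

$$F_R(X)\le F_R(X')+2n\theta Z_0(\lambda+2n).$$

Put $y=|X|-X_{00}\le n-1$. The reward at $(0,0)$ contributes $WX_{00}(\lambda+y)$, and

$$(\lambda+n-1)-X_{00}(\lambda+y)\ge\max\{n-1-y,\ 1-X_{00}\}\ge\theta/2.$$

Since $W/2>2nZ_0(\lambda+2n)$, the matrix $X'$ is strictly better than $X$ unless $\theta=0$. Hence $X$ has the form (4). $\square$

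## B.2 PROOF OF THEOREM 1

We use the standard limiting property of penalty methods.

**Lemma 4.** *Let $\mathcal M$ be a compact set of matrices, and let $\mathcal M'$ be the set of maximizers of $F_{R'}$ on $\mathcal M$. Suppose that all maximizers of $F_R$ on $\mathcal M'$ lie in an open set $U$. Then, for all large $W$, all maximizers of $F_{R+WR'}$ on $\mathcal M$ lie in $U$.*

*Proof.* Let $X_W$ be such a maximizer. Comparing it with a maximizer of $F_R$ on $\mathcal M'$ gives

$$F_R(X_W)\ge\max_{\mathcal M'}F_R,\qquad F_{R'}(X_W)\ge\max_{\mathcal M}F_{R'}-O(1/W).$$

Every limit point as $W\to\infty$ therefore maximizes $F_R$ on $\mathcal M'$, and so lies in $U$. Compactness finishes the proof. $\square$

**Step 1: sizes.** By (2) and the monotonicity of its two sides, we can choose $M>M_\alpha$ and then $\beta>0$ such that $M+\beta<\min(1,M_\alpha+\delta)$ and

$$\frac{1-\alpha}{\alpha}(1-\beta-M)<M^2-\tfrac12(2M-1+\beta)_+^2. \tag{7}$$

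Let $p=\lfloor\beta n/3\rfloor$. Take $I=[p]\cup\{i_*\}$ and $J=J^\circ\cup\{j_*\}$, where $|J^\circ|=2p$. Let $\Gamma_1$ have no edges, and let $\Gamma_2$ be a perfect matching of $J^\circ$. Put $E=([p]\times J^\circ)\cup\{*\}$, where $*=(i_*,j_*)$. The core has $N=p^2$ cells and $n_0=3p+4$ species.

Let $d$ be the largest multiple of twice the numerator of $\alpha$ that is at most $(1-\beta-M)n$. Then $\lambda d/2$ is an integer. Put $k=n-n_0-d-2=Mn+O(1)$.

**Step 2: the switch.** Let $K=[k]$, and let $D$ be a disjoint set of size $d$. We define a permutation $\pi$ of $K\cup D$ and a graph $H^+$ on $K$.

- If $d\ge k$, let $\pi$ swap each element of $K$ with its own element of $D$ and fix the rest. Let $H^+$ be complete.
- If $d<k$, put $r=k-d+1$. Let $\pi$ have one cycle $(o,1,2,\dots,r)$ with $o\in D$, and let it swap the remaining elements of $K$ with those of $D$. Let $H^+$ contain all pairs except those $\{i<i'\}\subseteq[r]$ with $i$ even.

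In both cases, every cycle of $\pi$ meets $D$, and $\pi$ maps no edge of $H^+$ to an edge of $H^+$. In the second case at most $r^2/4$ pairs are omitted. By (7), for large $n$ we can therefore choose a subgraph $H\subseteq H^+$ with exactly

$$|H|=\lambda d/2+k+d\ \text{ edges.} \tag{8}$$

Add the species $K\cup D\cup\{s,s'\}$ to the first network, and $K\cup D\cup\{s_0,s_1\}$ to the second. Add the following links.

- In the first network: $H$, all links from $s$ to $K\cup D$, and $\{0,s\},\{0,s'\},\{s',i_*\}$.
- In the second network: $H$, all links from $s_0$ to $K\cup D$, and $\{0,s_0\},\{0,s_1\},\{s_0,j_*\}$.

Both networks are connected and have $n$ species. The new allowed positions are those of the block $\{s,s'\}\times\{s_0,s_1\}$ and of the two disjoint matchings

$$P_0=\{(i,\pi(i)):i\in K\cup D\},\qquad P_1=\{(i,i):i\in K\}.$$

**Step 3: isolating two states.** Start from all doubly substochastic matrices. We apply four rewards in turn, each time keeping only the maximizers within the previous set.

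1. Let $R^1$ be zero at allowed positions and negative elsewhere. Since $\lambda>0$, the maximizers are the matrices supported on allowed positions.

2. Let $R^2$ be $1$ at $(0,0)$. The objective is $X_{00}(\lambda+y)$, where $y$ is the total mass on the rest of the core and on the $2\times2$ block. It is maximal exactly when the core equals some $X(x)$ and the block is doubly stochastic. Write $\sigma=X_{ss_1}=X_{s's_0}$, and let $Y$ be the restriction of $X$ to $P_0\cup P_1$. Then
$$(A_1XA_2)_{ss_0}=1+|Y|,\qquad(A_1XA_2)_{ss_1}=1.$$

3. Let $R^3$ be $1$ at $(s,s_0)$ and $(\lambda+1+k+d)/(\lambda+1)$ at $(s,s_1)$. The objective is a constant minus $(1-\sigma)(k+d-|Y|)$. It is maximal exactly when $\sigma=1$ or $Y$ is doubly stochastic. In the latter case $Y=P_0$: a row in $D$ has only one allowed position, and this forces the choice around its entire cycle.

4. Let $R^4$ be $1$ on $P_1$, $-1$ on $P_0$, and $c_0$ at $(s,s_0)$. When $\sigma=1$, the cross terms between $P_0$ and $P_1$ cancel. The objective is then strictly increasing in the entries on $P_1$ and strictly decreasing in those on $P_0$. Its maximum $V>0$ is attained only at $Y=P_1$. When $Y=P_0$, the objective is affine in $\sigma$ and negative at $\sigma=1$. Choose $c_0$ so that it equals $V$ at $\sigma=0$.

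The surviving set $\mathcal M$ consists of matrices $X(x,\sigma)$, with $x$ arbitrary as in (4), $\sigma\in\{0,1\}$, and $Y=P_\sigma$. The alignment $T=X/n$ has mass $1$ if $\sigma=0$. For large $n$, it has mass $1-d/n<M_\alpha+\delta$ if $\sigma=1$.

**Step 4: the counter.** On $\mathcal M$, the new links change $(A_1XA_2)_e$ at only two allowed core positions. They add $2$ at $(0,0)$ and $\sigma$ at $*$.

The function $F_{\mathbf 1}$ is $\lambda$ times the mass plus twice the weighted number of preserved links. Passing from $\sigma=0$ to $\sigma=1$ loses mass $d$ and the $k+d$ preserved links at $(s,s_0)$. It gains the $|H|$ links preserved by $P_1$, and a link of weight $x_*$ between $(s',s_0)$ and $*$. By (8), all these changes except the last cancel. Lemma 1(e) gives

$$F_{\mathbf 1}(X(x,\sigma))=\mathrm{const}-6|x|+q(x)+2\sigma x_*. \tag{9}$$

Number the edges of $\Gamma_2$ by $j\in[p]$, and give cell $(i,j)$ the value $w=2^{p(i-1)+j}$. These values are $2,4,\dots,2^N$. Denote their sum by $w_\Sigma$.

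Let $R$ be the reward from Lemma 2, with $\ell=(4w,8w)$ on each cell and $\ell_*=2$. Add the reward $\eta^2/(\lambda+1)$ at $(s,s_1)$, which contributes $\eta^2\sigma$. For each integer $t$ with $0\le t-w_\Sigma<2^{N+1}$, define

$$\tau_t=-\eta t/3,\qquad\Psi_t(z,\sigma)=\sum_{\text{cells}}\Phi_w(u,v)+(z_*-1+\sigma)^2+(|z|-t)^2.$$

Combining Lemma 2, (5), and (9) gives, for $\sigma\in\{0,1\}$,

$$\eta^{-2}F_{R+\tau_t\mathbf 1}(X(\eta z,\sigma))=c_{t,\eta}-\Psi_t(z,\sigma)-\sigma z_*\Big(\frac1\eta-\frac2\Lambda+\frac{2t}3-2\Big)+O(\eta|z|^2). \tag{10}$$

Here $c_{t,\eta}$ does not depend on $z$ or $\sigma$, and the implied constant depends only on $n$. The bracket is nonnegative for $\eta\le1/3$.

By (5), $\Psi_t(\cdot,\sigma)$ has a zero on $\mathbb R_+^E$ exactly when $t-w_\Sigma-(1-\sigma)$ is a subset sum of $2,4,\dots,2^N$. This holds for exactly one value $\sigma_t$ of $\sigma$. It is $0$ when $t-w_\Sigma$ is odd and $1$ when $t-w_\Sigma$ is even.

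At that zero, $\sigma_tz_*=0$ and $|z|=t$. For small $\eta$ the point is feasible, and (10) is at least $c_{t,\eta}-O(\eta)$ there.

For the other value of $\sigma$, the function $\Psi_t$ is continuous, coercive, and positive on $\mathbb R_+^E$. It is thus bounded below by some $\gamma_t>0$ independent of $\eta$. Since $|z|^2\le2\Psi_t+2t^2$, the value (10) is at most $c_{t,\eta}-\gamma_t/2$ for small $\eta$.

Fix $\eta$ small enough for all of the finitely many $t$. Then every maximizer of $F_{R+\tau_t\mathbf 1}$ on $\mathcal M$ has $\sigma=\sigma_t$.

Now apply Lemma 4 to $R^4,R^3,R^2,R^1$, in this order and for all $t$ at once. We obtain one matrix

$$R^\star=R+W_4R^4+W_3R^3+W_2R^2+W_1R^1$$

with the following property. Every doubly substochastic maximizer $X$ of $F_{R^\star+\tau_t\mathbf 1}$ has $|X|/n>1-\delta$ if $t-w_\Sigma$ is odd, and $|X|/n<M_\alpha+\delta$ if it is even. Listing the $\tau_t$ in increasing order gives the required alternation, with $L=2^N=2^{\Omega(n^2)}$.

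**Step 5: Pearson costs.** We can arrange that $R^\star$ has rank at most $11$. Only the sign pattern of $R^1$ matters. The values of $R,R^2,R^3,R^4$ at forbidden positions may also be changed freely before $W_1$ is chosen. Number the columns $1,\dots,n$, and view each row as a function of the column number $j$.

- Every row outside $[p]\cup\{h\}$, where $[p]\subset I$, has at most two allowed positions. In such a row, take $R^1=-\prod_{j'\text{ allowed}}(j-j')^2$, and extend the other rewards by linear interpolation. These rows of $R^\star$ are polynomials of degree at most $4$, and span at most $5$ dimensions.
- In a row $i\in[p]\subset I$, take $R^1=-(j-\bar i)^2$ outside $J^\circ$ and $0$ on $J^\circ$. These vectors span at most $3$ dimensions. The corresponding rows of $R$ span at most $2$, because row $i$ of $\ell$ is $2^{p(i-1)}$ times its first row. The other rewards vanish in these rows.
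- Row $h$ adds at most one dimension.

For any sufficiently large $Z$, we can thus write $R^\star_{ij}/Z=\langle f_i,f'_j\rangle$ with $f_i,f'_j$ in the unit ball of $\mathbb R^{11}$. Extend them to unit vectors of $\mathbb R^{13}$, using one new coordinate for the $f_i$ and another for the $f'_j$. Embed $\mathbb R^{13}$ isometrically in the sum-zero hyperplane of $\mathbb R^{30}$, and add $2$ to every coordinate. The resulting positive vectors have Pearson correlations $R^\star_{ij}/Z$.

By (3), the conclusion holds at the parameters $1+\tau_t/Z$, which lie in $(1-\delta,1)$ for large $Z$. The mass inequalities are strict, and the set of optimal alignments is upper semicontinuous in $C$. We may therefore perturb the features to positive rational vectors. Clearing denominators does not change their correlations. $\square$

## B.3 PROOF OF THEOREM 2

By the sparsification lemma (Impagliazzo et al., 2001), ETH excludes time $2^{o(N)}$ for 3-SAT formulas with $N$ literal occurrences. In both parts we use the core alone, so $n=n_0$. Lemma 3 and (3), with $Z=W/(1-\alpha)$ and $\tau=0$, turn the problem $\max_xF_R(X(x))$ into an instance of (1) of the stated form.

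**Part 1.** The textbook reduction (Cormen et al., 2009, §34.5.5) maps such a formula to a Subset Sum instance with $O(N)$ integers of $O(N)$ bits. Hence ETH excludes time $2^{o(N)}b^{O(1)}$ for Subset Sum with $N$ items.

Let $w_1,\dots,w_N$ be positive integers and let $t_0\ge0$ be the integer target. Put $t=t_0+\sum_cw_c$ and $p=\lceil\sqrt N\rceil$. Take $|I|=p$ and $|J|=2p$, with $\Gamma_1$ edgeless and $\Gamma_2$ a perfect matching. Let $E$ be a union of $N$ cells. Then $n=3p+2$.

Apply Lemma 2 with $\ell=(4w_c+2t,\,8w_c+2t)$ on cell $c$, and with

$$\gamma=(2N+1)^{-2},\qquad\eta=\frac{\gamma}{8\|\ell\|_\infty t^2}.$$

For a computable rational constant $c_0$, we get

$$\eta^{-2}F_R(X(\eta z))=c_0-\Psi(z)+\mathrm{err}(z),\qquad\Psi(z)=\sum_c\Phi_{w_c}(u_c,v_c)+(|z|-t)^2.$$

If some subset sums to $t_0$, then $\Psi$ has a zero. This zero is feasible because $\eta t\le1$, so the maximum is at least $c_0$.

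Suppose that no subset sums to $t_0$. Take any $z\ge0$, and put $\xi=\sqrt{\Psi(z)}$. In each cell, $\min(u_c,v_c)\le\xi$ and $|u_c+2v_c-2w_c|\le\xi$. Thus $u_c+v_c$ is within $2\xi$ of $w_c$ or of $2w_c$. Also, $|z|$ is within $\xi$ of $t$. Some subset sum is therefore within $(2N+1)\xi$ of $t_0$, which forces $\Psi(z)\ge\gamma$. It follows that

$$\mathrm{err}(z)\le\eta\|\ell\|_\infty(2\Psi+2t^2)\le\Psi/4+\gamma/4\le\Psi/2.$$

The maximum is then at most $c_0-\gamma/2$. All data have polynomial length and $n^2=O(N)$, which proves Part 1.

**Part 2.** Let $\Gamma_1,\Gamma_2,E$ be arbitrary, with $E$ nonempty. Let $\iota$ be the independence number of the graph $G-\mathrm{Id}$ on $E$. The theorem of Motzkin & Straus (1965) states that $x^\top Gx\ge|x|^2/\iota$ for all $x\ge0$.

Put $\eta=n^{-2}$ and give every position of $E$ the reward $-1$. By Lemma 1(c) and (d), further rewards of absolute value at most $1$ add the linear function

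$$\sum_i(\Lambda+2\eta-\deg i)\,a_i-\sum_j(\deg j)\,b_j.$$

The result is $F_R(X(x))=\mathrm{const}+2\eta|x|-x^\top Gx$. Its maximum is $\mathrm{const}+\eta^2\iota$, attained at $\eta$ times the indicator of a maximum independent set.

Here $W=O(n^2)$, and all costs have $O(\log n)$ bits. By (3), a unit change in $\iota$ changes the optimal value of (1) by $\Omega(n^{-8})$. For large $n$, additive accuracy $n^{-9}$ therefore determines $\iota$. It remains to encode a formula with $N$ occurrences using $|I|,|J|=O(\sqrt N\log N)$.

We may assume that each clause has at most three literals and each literal occurs at most twice. This costs a constant factor in $N$ (Tovey, 1984).

We route the occurrences through a Beneš network, a tool also used for ETH bounds by Curticapean et al. (2025). The network of dimension $r$ has $2r+1$ layers, each a copy of $\{0,1\}^r$. An edge between consecutive layers either keeps the address or flips a designated bit. The designated bits are $1,\dots,r,r,\dots,1$, in this order. Any bijection from the first layer to the last is realized by vertex-disjoint paths with one vertex per layer, and these paths can be found in time polynomial in $2^r$ (Beneš, 1965; Leighton, 1992, §3.2).

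Take $r=2k$, where $k\ge2$ is minimal with $4^k\ge4N$. Split each address into a row half and a column half of $k$ bits each. Group the addresses in fours, so that the members of a group differ only in the last two row bits.

- Give each variable a group in the first layer. Reserve the two addresses with last row bit $0$ for its positive occurrences, and the other two for its negative occurrences.
- Give each clause a group in the last layer.

Route every occurrence from its own address in its variable's group to its own address in its clause's group. Then subdivide every edge of the network once. The $N$ paths now have $8k+1$ vertices each, and they induce no further edges.

This subdivided network factors. Let $\Gamma_1$ have a copy of $\{0,1\}^k$ for each original layer. Join each address by a path of length two to the same address in the next layer. When the designated bit is a row bit, also join it by such a path to the flipped address. Define $\Gamma_2$ in the same way for the column bits. Both graphs have $O(k2^k)=O(\sqrt N\log N)$ vertices.

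Consider the pairs $(i,j)$ whose coordinates lie in the same layer, counting subdivision layers. Two distinct such pairs satisfy $(\mathrm{Id}+\Gamma_1)_{ii'}(\mathrm{Id}+\Gamma_2)_{jj'}=1$ exactly when they are adjacent in the subdivided network. Let $E$ be the vertex set of the $N$ paths.

Finally, add edges to $\Gamma_1$ within each group of four row addresses. In the first layer, join the two positive addresses to the two negative ones. In the last layer, join all four. Since $\Gamma_2$ has no edges within a layer, $G-\mathrm{Id}$ consists of the $N$ paths and exactly two further kinds of edges:

- first vertices of paths are adjacent when they carry opposite literals;
- last vertices of paths are adjacent when they belong to the same clause.

Partition $E$ into $4k$ consecutive pairs on each path, starting from the first vertex, and one clique of last vertices for each clause. If there are $N'$ clauses, this shows that $\iota\le4kN+N'$.

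An independent set of that size meets every part. If it contains the last vertex of a path, it must contain every second vertex going backwards, including the first. The literals it selects in the clauses are therefore consistent, and the formula is satisfiable.

Conversely, given a satisfying assignment, select one true occurrence in each clause. Number the vertices of each path $0,\dots,8k$. Take the even vertices on selected paths and the odd vertices on the others. This is an independent set of size $4kN+N'$.

Thus $\iota$ decides satisfiability. Since $n^2/\log^2n=O(N)$, Part 2 follows. $\square$

## B.4 PROOF OF PROPOSITION 1

Let $T,T'$ be the two alignments, and put $Q=\langle T,A_1TA_2\rangle$ and $Q'=\langle T',A_1T'A_2\rangle$. Adding the inequalities $g_\epsilon(T)\le g_\epsilon(T')$ and $g_{\epsilon'}(T')\le g_{\epsilon'}(T)$ gives

$$(1-\alpha)M+\alpha Q\le(1-\alpha)M'+\alpha Q'. \tag{11}$$

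Let $\mu',\nu'$ be the marginals of $T'$. Scale down each row of $T$ whose sum exceeds $\mu'_i$ until it equals $\mu'_i$. This removes mass at most $|\mu-\mu'|=1-M'$. Then do the same for the columns and $\nu'$. We obtain $U\le T$, with marginals at most $\mu',\nu'$ and with $|U|\ge(M+2M'-2)_+$.

For $a,b\in\{0,1\}$ we have $ab\ge1-(1-a)-(1-b)$. Therefore

$$Q\ge\langle U,A_1UA_2\rangle\ge|U|^2-\mu'^\top(\mathbf 1-A_1)\mu'-\nu'^\top(\mathbf 1-A_2)\nu'\ge|U|^2-2(M'^2-Q').$$

The last step uses $\mu'^\top A_1\mu'\ge Q'$ and $\nu'^\top A_2\nu'\ge Q'$. Averaging this inequality with $Q\ge0$ gives $Q'-Q\le M'^2-|U|^2/2$. Substitute this into (11). $\square$

## B.5 PROOF OF PROPOSITION 2

The feasible polytope is defined by $mn+m+n$ inequalities, so it has at most $B=2^{mn+m+n}$ faces. For a fixed $\epsilon$, take a face of least dimension that contains an optimum. That optimum lies in the relative interior of the face, and is a critical point on its affine hull.

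The Hessian restricted to this hull is nonsingular. Otherwise $g_\epsilon$ would be constant along a line through the optimum, and this line would reach a smaller face. We can therefore find an optimum by solving one linear system for each set of tight constraints and keeping the best feasible unique solution. This gives the time bound.

Now let $\epsilon$ vary. The coefficients of each system are affine in $\epsilon$. Discard the systems whose determinant vanishes identically. By Cramer's rule, each remaining candidate is a rational function of $\epsilon$, with numerators and common denominator of degree at most $mn$.

Fix a level $\theta$. Collect all these denominators, together with the numerators of each candidate's constraint slacks, of its mass minus $\theta$, and of the difference between the objective values of any two candidates. This gives at most $2B^2$ polynomials, each of degree at most $4mn+1$. Those that are not identically zero have at most $10mnB^2$ real roots in total.

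On each open interval containing none of these roots, one candidate stays optimal, and its mass minus $\theta$ has constant sign. Such an interval contains at most one of the parameters in Definition 2.1. Hence $2L\le2\cdot10mnB^2+1$, and so $L\le10mnB^2$.

For deterministic alignments, there are at most $(n+1)^n$ matrices to enumerate. Inequality (11) still holds. It is strict between consecutive parameters in Definition 2.1, since equality would make both alignments optimal at both parameters. Its left side is determined by the numbers of matched species and preserved links, so it takes at most $(n+1)\big(\binom n2+1\big)$ values. Hence $L=O(n^3)$. $\square$
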